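\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Theorem (informal)}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}

\title{A Law of Forget-Only Unlearning:\\ Fitting Takes $n$ Parameters, Forgetting Takes $nd$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forget-only unlearner sees a trained model and the examples to remove, and nothing else. We ask how large the model must be for this to work on ordinary random data. About $n$ parameters suffice to fit $n$ examples in dimension $d$. We show that the threshold for forgetting them is about $nd$. For least squares on \emph{any} overparameterized Lipschitz feature map with $p\ll nd$ coordinates, removing a single random example with relative error well below $\sqrt{n/p}$ requires $\Omega(nd)$ bits about the training set, whatever is stored. This error level is optimal in general. For learned features and arbitrary training, we prove an $\Omega(n^2d/p)$ bound that holds even for task-level forgetting by linear edits. Conversely, take a two-layer network in the tangent regime with $n^{1+\eta}$ neurons, for any $\eta>0$ and any $n\ge d$ polynomial in $d$. Its ordinary weights, rounded to $O(\log d)$ bits each, support certified forget-only deletion of every subset with high probability. Width $o(n/\log d)$ does not suffice. For these networks, forget-only unlearning becomes possible at about one neuron per example.
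\end{abstract}

\section{Introduction}

Machine unlearning aims to reproduce the model that training would have returned had some examples been absent. In the \emph{forget-only} setting, this must be done from the stored model $M$ and the deleted examples alone. Radi\'c, Singhal and Sanyal~\cite{RSS} showed that this can force $M$ to memorize the dataset $S$, as measured by the mutual information $I(M;S)$. Their instances are datasets designed for particular learners. They left open how such bounds apply to modern architectures, and whether the memorization already present in overparameterized models can support certified unlearning. We study both problems for i.i.d.\ data.

\begin{question}\label{q1}
How large must a model be before forget-only unlearning is possible?
\end{question}

We consider least squares on a feature map with $p$ coordinates. This covers a linear head on a frozen backbone and linearized training of a network of any depth. The inputs have dimension $d$ and satisfy isoperimetry, as in the law of robustness of Bubeck and Sellke~\cite{BS}.

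\begin{informal}
Take any overparameterized $O(1)$-Lipschitz feature map with $p\ll nd$. An unlearner that removes one random example with relative error $o(\sqrt{n/p})$ needs $I(M;S)=\Omega(nd)$.
\end{informal}

Thus one deletion already costs a constant number of bits for every coordinate of every training input. No summary of the Hessian or other small side information avoids this cost. For feature maps with a flat spectrum, a single gradient step attains error $O(\sqrt{n/p})$, so further storage gains at most a constant factor until it reaches order $nd$.

A second bound allows the features to be learned by any procedure and drops the comparison with retraining. Suppose a bounded linear edit changes the prediction on the deleted example, while its total squared effect on the retained predictions is $o(n/p)$. Then $I(M;S)=\Omega(n^2d/p)$. This bears on a further question in~\cite{RSS}, about task-level notions of forgetting.

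A model with more than $nd$ parameters has room for its training set. That does not mean training puts it there.

\begin{question}\label{q2}
Above this size, do the ordinary trained weights support certified forget-only unlearning?
\end{question}

For two-layer networks in the tangent regime they do, and the two bounds meet.

\begin{informal}
Train the hidden layer of a linearized two-layer network of width $k$, so that $p=kd$, on $n$ random points of the $d$-dimensional hypercube with noisy labels. Let $n$ be polynomial in $d$, and keep $O(\log d)$ bits per weight. If $k\ll n/\log d$, no forget-only unlearner has error $o(\sqrt{n/p})$, even for one deletion. If $k\ge n^{1+\eta}$, one forget-only unlearner has any prescribed inverse-polynomial error on all deletion requests simultaneously.
\end{informal}

Such networks fit their labels at width $O((n/d)\log n)$. There is therefore a range of widths, spanning a factor of nearly $d$, in which they can fit but cannot accurately forget. Our positive result is information-theoretic: its unlearner runs in exponential time.

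\section{Preliminaries}

\noindent\textbf{Data and features.}
The dataset $S$ consists of $n$ i.i.d.\ pairs $(x_i,y_i)\in\cX\times[-1,1]$. Labels are noisy: given $x_i$, the label $y_i$ has a density bounded by a constant $\kappa$. A \emph{feature map} is a function $\varphi:\cX\to\R^p$ with $\|\varphi(x)\|\le1$. We write $\varphi_i=\varphi(x_i)$, let $\Phi$ be the matrix with these rows, and set $K=\Phi\Phi^\top$. The matrix $\Sigma=\E\varphi(x)\varphi(x)^\top$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. A \emph{contraction} has operator norm at most $1$. Logarithms are natural.

\begin{definition}[Concentration and overparameterization]
A feature map is \emph{$D$-concentrated} if, for every contraction $L$, the variable $Z=\|L\varphi(x)\|$ satisfies
\[
\E e^{t(Z-\E Z)}\le e^{t^2/(2D)}\qquad\text{for all }t\ge0.
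\]
It is \emph{two-sided} $D$-concentrated if this holds for all real $t$. It is \emph{$\tau$-overparameterized} if $\sum_{l>2n}\lambda_l\ge\tau$.
\end{definition}

If $x$ is $\mathcal N(0,I_d/d)$ or uniform on the unit sphere, every $O(1)$-Lipschitz feature map is two-sided $\Omega(d)$-concentrated. Overparameterization follows whenever the model can stably interpolate $4n$ random points (Lemma~\ref{lem:gram}).

\medskip\noindent\textbf{Learning and forget-only unlearning.}
The learner is ridge regression,
\[
w=w(S)=\arg\min_{w'}\ \sum_i(\ip{w'}{\varphi_i}-y_i)^2+\rho\|w'\|^2=\Phi^\top(K+\rho I)^{-1}y,
\]
with $\rho\in(0,1]$. We also allow $\rho=0$, meaning minimum-norm interpolation, if $K$ is almost surely invertible. No constant below depends on $\rho$.

Let $w_{-i}$ be the model retrained without example $i$, and let $r_i=y_i-\ip{w_{-i}}{\varphi_i}$. Replacing $y_i$ by $y_i-r_i$ makes $w_{-i}$ the solution on all $n$ points. Hence
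\begin{equation}\label{eq:loo}
w-w_{-i}=r_i\,\Phi^\top(K+\rho I)^{-1}e_i .
\end{equation}
Label noise gives $\PP(|r_i|\le t)\le2\kappa t$.

Training leaves a state $M$, which is an arbitrary randomized function of $S$. It may be the rounded weights alone, or it may include side information. On request $i$, the unlearner computes $\overline w_i$ from $(M,i,x_i,y_i)$ and its own randomness. It knows $\varphi$ and the data distribution.

\begin{definition}[Accuracy]
An unlearner is \emph{$(\delta,\gamma)$-accurate} if $\PP\big(\|\overline w_i-w_{-i}\|>\delta|r_i|\big)\le\gamma$, where $i$ is uniform on $[n]$.
\end{definition}

Here $\delta$ is a relative error. For $\rho=0$, the correct update~\eqref{eq:loo} has norm between $|r_i|$ and $|r_i|\lambda_{\min}(K)^{-1/2}$.

\medskip\noindent\textbf{R\'enyi unlearning.}
We use the Gaussian reference of~\cite{RSS}. An unlearner satisfies $(\alpha,\varepsilon)$-R\'enyi unlearning at $(S,U)$ with noise $\sigma$ if the symmetric R\'enyi divergence of order $\alpha>1$ between its output and $\mathcal N(w(S\setminus U),\sigma^2I)$ is at most $\varepsilon$.

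\section{Impossibility Below $nd$ Parameters}\label{sec:lower}

Our main theorem answers Question~\ref{q1}. It assumes nothing about the architecture behind $\varphi$.

\begin{theorem}\label{thm:lower}
For every $\tau\in(0,1]$ there is $c>0$ with the following property. Let $\varphi$ be $D$-concentrated and $\tau$-overparameterized, with $n\ge1/c$ and $p\le cnD$. If some unlearner is $(c\sqrt{n/p},c)$-accurate, then
\[
I(M;S)\ge cnD .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Hide a small constant fraction $B$ of the examples, and request each of the others separately. The correct update for example $i$ contains a small component in the span of the hidden features. A leave-one-out argument shows that these components cover almost all of that span, with strength about $\sqrt{n/p}$. Accurate answers therefore reveal a subspace of dimension at most $2n$ that nearly contains the hidden features. A fresh input lands that close to a given subspace with probability $e^{-\Omega(D)}$. So $M$ holds $\Omega(D)$ bits about a typical hidden input. The full proof is in Appendix~\ref{app:lower}.
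\end{proof}

\begin{corollary}[Certified unlearning]\label{cor:renyi}
Let $\varphi,n,p,c$ be as in Theorem~\ref{thm:lower}. Let $M$ be a deterministic function of $S$ with $I(M;S)<cnD$. If $(\alpha,\varepsilon)$-R\'enyi unlearning with noise $\sigma$ holds with probability at least $1-c/4$ over $S$ and a random single request, then
\[
\varepsilon\sigma^2\ge\frac{c^4}{32\kappa^2}\cdot\frac np .
\]
\end{corollary}

\begin{example}[The error level is optimal]\label{ex:flat}
Let $\rho=0$, $\|\varphi(x)\|=1$ and $\|\Sigma\|\le C/p$. The gradient step $\overline w_i=w-r_i\varphi_i$ uses only the weights and $n$ stored scalars. For every $\delta\le1$ it is $(\delta,2Cn/(p\delta^2))$-accurate. Random Fourier features give such maps with $C=3$, $\tau=1/2$ and $D=\Omega(d/\log p)$, whenever $\max\{d,12n\}\le p\le d^{O(1)}$.
\end{example}

\begin{remark}[Newton updates]
The proof uses only the form of~\eqref{eq:loo}, with $r_i\ne0$. It allows $\rho I$ to be any diagonal matrix $0\prec R\preceq I$, even one depending on $S$. For a convex loss whose second derivatives at the data form a diagonal matrix $\Lambda\succeq\rho I\succ0$,
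\[
(\Phi^\top\Lambda\Phi+\rho I)^{-1}\varphi_i=\Lambda_{ii}^{-1}\Phi^\top(K+\rho\Lambda^{-1})^{-1}e_i .
\]
So the same memory is needed to approximate the Newton updates of~\cite{Guo,Sek}.
\end{remark}

\subsection{Learned Features and Task-Level Forgetting}

Now let training be arbitrary, and let $M$ determine a feature map $\varphi_M$. This may be the learned last hidden layer, or the gradient of the output with respect to all trained weights. An edit $\Delta$ changes the prediction at $x$ by $\ip{\Delta}{\varphi_M(x)}$. This is exact in the first case and holds to first order in the second. We ask only that the edit affect the deleted example and spare the others.

\begin{theorem}\label{thm:task}
For every $\tau\in(0,1]$ there is $c>0$ with the following property. Let $2\le n\le p\le cnD$, and let $\varphi_M$ be two-sided $D$-concentrated for every value of $M$. Let $\Delta_i$ be computed from $(M,i,x_i,y_i)$, with $\|\Delta_i\|\le1$. If
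\[
\frac1n\sum_i\E|\ip{\Delta_i}{\varphi_M(x_i)}|\ge\tau
\qquad\text{and}\qquad
\frac1n\sum_{i\ne j}\E\ip{\Delta_i}{\varphi_M(x_j)}^2\le c\,\frac np,
\]
then $I(M;S)\ge cn^2D/p$.
\end{theorem}

For the maps in Example~\ref{ex:flat}, the edit $\Delta_i=\varphi_i$ meets the second condition with $C$ in place of $c$. So the level $n/p$ is again optimal. When $p=O(n)$, task-level forgetting already needs $\Omega(nD)$ bits. When $M$ consists of $p$ weights of $b$ bits each, it needs $p=\Omega(n\sqrt{D/b})$.

\section{Memorization Above $nd$ Parameters}\label{sec:upper}

We turn to Question~\ref{q2}. Let the inputs be uniform on $\cX=\{\pm d^{-1/2}\}^d$, so that together they carry exactly $nd$ bits.

\medskip\noindent\textbf{Setup.}
Take a two-layer network with $k$ neurons, output weights $\pm k^{-1/2}$, and hidden weights initialized at independent $v_j\sim\mathcal N(0,I_d)$. The initialization is part of the learner and is known to the unlearner. Let $\psi$ be the derivative of the activation. Up to irrelevant signs, linearizing in the hidden weights gives
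\begin{equation}\label{eq:ntk}
\varphi(x)=k^{-1/2}\big(\psi(\ip{v_j}{x})\,x\big)_{j\le k}\in\R^{kd}.
\end{equation}
We assume that $|\psi|\le1$, that each derivative of $\psi$ is bounded, and that neither its even part nor its odd part is constant. After rescaling, this covers GELU, SiLU, softplus and tanh with any fixed nonzero bias. Indeed, if one part were constant, $|\psi'|$ would be symmetric about two distinct points and hence periodic.

Throughout, $d\le n,k\le d^{C_0}$ and $d\to\infty$, with $C_0$ and $\eta>0$ fixed. Constants may depend on $C_0,\eta,\psi$ and $\kappa$. For $\nu:\cX\to\R$, write $\varphi(\nu)=\sum_x\nu(x)\varphi(x)$.

\begin{theorem}\label{thm:upper}
Let $k\ge n^{1+\eta}$. With probability $1-o(1)$ over the inputs and the initialization, the following holds for all $\omega:\cX\to\R$ supported on $\{x_1,\dots,x_n\}$, all $\xi\ge0$, and all $\widetilde w$ with $\|\widetilde w-\varphi(\omega)\|\le\xi$. Every solution $\widehat\nu$ of
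\begin{equation}\label{eq:bp}
\min\|\nu\|_1\quad\text{subject to}\quad\|\widetilde w-\varphi(\nu)\|\le\xi
\end{equation}
satisfies $\|\widehat\nu-\omega\|_1\le d^C\xi$.
\end{theorem}

The statement is uniform in the coefficients $\omega$. This matters because trained coefficients depend on the initialization. It also makes the theorem apply to any training method that stays in the span of the training features.

\begin{proof}[Proof sketch]
We must recover $nd$ bits from about $n$ independent neurons, so each neuron has to count as $d$ measurements. For each sign pattern we pair the neurons with a vector field built from the training inputs. The field spreads its variance over $d$ directions, which gains the required factor in Rademacher complexity. A small-ball estimate makes the failure probability $e^{-\Omega(k)}$, enough for a union bound over all $2^n$ sign patterns. See Appendix~\ref{app:upper}.
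\end{proof}

\subsection{The Threshold for Two-Layer Networks}

\begin{corollary}\label{cor:law}
For every $C_1>0$ there are $c,C>0$ with the following property. Let $kd\ge Cn\log n$. Let $M$ be the ridge solution for~\eqref{eq:ntk}, with each coordinate clipped to $[-n,n]$ and rounded to $\lceil C\log d\rceil$ bits.
\begin{enumerate}
\item If $k\le cn/\log d$, then with probability $1-o(1)$ over the initialization, no forget-only unlearner is $(c\sqrt{n/(kd)},c)$-accurate. R\'enyi unlearning then requires $\varepsilon\sigma^2\ge cn/(kd)$.
\item If $k\ge n^{1+\eta}$, there is a forget-only unlearner that, with probability $1-o(1)$ over the initialization and $S$, is within $d^{-C_1}$ of $w(S\setminus U)$ for every $U\subseteq S$. On this event, adding $\mathcal N(0,\sigma^2I)$ gives $(\alpha,\varepsilon)$-R\'enyi unlearning for every request, with $\varepsilon\sigma^2=\alpha d^{-2C_1}/2$.
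\end{enumerate}
\end{corollary}

\section{Related Work and Discussion}

The closest work is~\cite{RSS}. We take from it the measure $I(M;S)$ and the idea of accumulating information over many requests to one stored model. Space lower bounds for ERM and realizability testing appear in~\cite{Gha,Che}. Cheng, Shomorony and Zhao~\cite{CSZ} construct datasets on which the model and its Hessian do not determine the retraining target. Cohen et al.~\cite{Coh} design tasks for which deletions expose the remaining data. These lower bounds use constructed instances, whereas ours hold for typical data and a random request. Gunn~\cite{Gun} predicts a scalar measurement of the retrained model from a small sketch. This is compatible with Theorem~\ref{thm:lower}, which concerns the whole model.

The scale $nd$ also governs robust interpolation~\cite{BLN,BS} and necessary memorization in some learning tasks~\cite{Bro}. Iurada et al.~\cite{Iur} proposed it as the threshold for data reconstruction. For random features with $n=O(d)$, their theorems concern recovery from the span of the training features, and their experiments concern recovery from the weights. Other reconstruction guarantees cover infinite width~\cite{Loo}, gradients~\cite{WLL}, finite-width random features~\cite{Tan}, and networks trained with weight decay~\cite{WD}. We are not aware of a published guarantee for rounded hidden-layer weights at width $n^{1+\eta}$ and arbitrary polynomial $n$. Note that failure of reconstruction would not by itself rule out unlearning: the learner $\sum_iy_i\varphi_i$ unlearns exactly, by subtraction, at every size.

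Several tools are borrowed. The information inequality in Lemma~\ref{lem:info} is due to Russo and Zou~\cite{RZ} and Xu and Raginsky~\cite{XR}. That producing vectors orthogonal to the data costs memory is familiar from streaming lower bounds~\cite{DKS}. The near and far estimates for~\eqref{eq:bp} follow sparse recovery~\cite{CF,PKP}, and the uniform bound uses Mendelson's small-ball method~\cite{Men}.

Three gaps remain. The sharp threshold is proved for fixed or linearized features. For learned features we reach only $n\sqrt d$ parameters, up to logarithms, and only for linear edits. The positive result holds for most datasets rather than all, and loses a factor $n^\eta$. Finally, program~\eqref{eq:bp} has $2^d$ variables, and we do not know whether efficient unlearning is possible near the threshold.

\appendix
\section{Supporting Lemmas}

For a matrix $Y$ with singular values $s_l(Y)$, define its \emph{soft rank} as $\sr(Y)=\sum_l\min\{1,s_l(Y)\}$. It is at most $\rank Y$, and at most $\|Y\|_*\le\sqrt{\rank Y}\,\|Y\|_F$.

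\begin{lemma}\label{lem:sr}
Soft rank is subadditive. If $t\ge1$ and $H$ has at most $m$ singular values above $t$, then multiplying $Y$ by $H$ on either side gives soft rank at most $t\sr(Y)+m$.
\end{lemma}
\begin{proof}
We have $\sr(Y)=\min\{\rank Y_1+\|Y_2\|_*:Y=Y_1+Y_2\}$. Indeed, splitting the singular value decomposition at $1$ attains this value, and Weyl's inequality $s_l(Y_2)\ge s_{l+\rank Y_1}(Y)$ shows that no split does better. Subadditivity follows. For products, write $H$ as a matrix of rank at most $m$ plus one of norm at most $t$.
\end{proof}

\begin{lemma}\label{lem:info}
If $\varphi$ is $D$-concentrated and $L$ is a contraction, then $\|L\varphi(x)\|$ has variance at most $1/D$, and
\begin{equation}\label{eq:mean}
\|L\Sigma^{1/2}\|_F-D^{-1/2}\le\E\|L\varphi(x)\|\le\|L\Sigma^{1/2}\|_F .
\end{equation}
If $L$ and $\varphi$ are determined by a random variable $W$ that may depend on $x$, then
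\begin{equation}\label{eq:up}
\E\|L\varphi(x)\|\le\E\|L\Sigma^{1/2}\|_F+\sqrt{2I(W;x)/D}.
\end{equation}
Here $\Sigma$ is computed with a fresh input. Under two-sided concentration, also
\begin{equation}\label{eq:down}
\E\|L\varphi(x)\|\ge\E\|L\Sigma^{1/2}\|_F-D^{-1/2}-\sqrt{2I(W;x)/D}.
\end{equation}
\end{lemma}
\begin{proof}
Letting $t\downarrow0$ in the definition bounds the variance. The second moment is $\|L\Sigma^{1/2}\|_F^2$, which gives~\eqref{eq:mean}. Next let $Z(W,x)=\|L\varphi(x)\|-\E_{x'}\|L\varphi(x')\|$. The Donsker--Varadhan inequality, applied against the product of the marginals, gives $t\E Z\le I(W;x)+t^2/(2D)$. Optimize over $t>0$ or $t<0$, and use~\eqref{eq:mean}.
\end{proof}

\begin{lemma}\label{lem:gram}
If the Gram matrix of $4n$ independent feature vectors has least eigenvalue at least $4\tau$ with probability at least $1/2$, then $\varphi$ is $\tau$-overparameterized.
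\end{lemma}
\begin{proof}
Let $Q$ project away from the top $2n$ eigenvectors of $\Sigma$. On the given event, the Eckart--Young theorem gives $\sum_{i\le4n}\|Q\varphi_i\|^2\ge2n\cdot4\tau$. Taking expectations gives $4n\tr(Q\Sigma)\ge4n\tau$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:lower}}\label{app:lower}

We append the unlearner's random seed to $M$. This leaves $I(M;S)$ unchanged and makes the unlearner deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\beta=(\tau/96)^2,\qquad s=\lceil\beta n\rceil,\qquad\lambda=\frac{\tau}{2p},\qquad a=\beta\sqrt{s\lambda}.
\]
We take $c$ sufficiently small in terms of $\tau$. Since $2n<p\le cnD$, we have $D^{-1/2}\le a\le\beta$. Let $A$ be the first $n-s$ indices and $B$ the last $s$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$. The other eigenvalues sum to at most $\tau/2$, so
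\begin{equation}\label{eq:mass}
m^2:=\tr(\Pi\Sigma)\ge\sum_{l\le2n}\lambda_l+\tau/2,\qquad m\le1 .
\end{equation}
Let $Q$ project onto the vectors in the range of $\Pi$ that are orthogonal to $\varphi_i$ and $\overline w_i$ for all $i\in A$. It is determined by $M$ and the examples in $A$.

Write $R=\rho I$. Let $P_0$ project onto the span of $\{\varphi_j:j\in B\}$, and define
\[
P=\Phi_B^\top(K_{BB}+R_{BB})^{-1}\Phi_B,\qquad Z=P_0\Phi_A^\top,\qquad T=a^2(ZZ^\top+a^2I)^{-1}.
\]
Both $P$ and $T$ are positive semidefinite contractions, and $P=PP_0$. Also $I-T=(Z/a)\cdot aZ^\top(ZZ^\top+a^2I)^{-1}$, where the second factor is a contraction. Applying Lemma~\ref{lem:sr} to $QPQ=QP(I-T)P_0Q+QPTP_0\Pi Q$ gives
\begin{equation}\label{eq:split}
\tr(QPQ)=\sr(QPQ)\le\sr(QPZ/a)+\sr(TP_0\Pi).
\end{equation}

\emph{Step 1: accuracy controls the first term.}
Let $\Gamma$ have columns $(w-w_{-i})/r_i$ for $i\in A$. By~\eqref{eq:loo} and block inversion of $K+R$,
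\[
\Gamma H=(I-P)\Phi_A^\top,\qquad\text{where }H=\Phi_A(I-P)\Phi_A^\top+R_{AA}.
\]
Since $Q\Phi_A^\top=0$, we get $QPZ=-Q\Gamma H$. The matrix $H$ is positive semidefinite with trace at most $2n$. So it has at most $2\beta^2n\le2\beta s$ eigenvalues above $\beta^{-2}$.

Since $Q\overline w_i=0$, the $i$th column of $Q\Gamma$ is $Qw/r_i+Q(\overline w_i-w_{-i})/r_i$. The first terms form a matrix of rank at most one. By subadditivity and accuracy,
\[
\E\sr(Q\Gamma/a)\le1+\sum_{i\in A}\E\min\Big\{1,\frac{\|\overline w_i-w_{-i}\|}{a|r_i|}\Big\}\le1+cn\Big(1+\frac{\sqrt{n/p}}a\Big)\le\beta^3s .
\]
The last step holds for small $c$, because $\sqrt{n/p}/a\le\sqrt{2/(\beta^3\tau)}$ and $1\le cn$. Lemma~\ref{lem:sr} with $t=\beta^{-2}$ now gives $\E\sr(QPZ/a)\le3\beta s$.

\emph{Step 2: independence controls the second term.}
Let $z_i=P_0\varphi_i$ be the columns of $Z$. Define $T_i$ as $T$ with column $i$ omitted, and let $h_i=z_i^\top(ZZ^\top+a^2I)^{-1}z_i$. By the Sherman--Morrison formula, $T_i-T$ has rank at most one and $Tz_i=(1-h_i)T_iz_i$. Since $\rank Z\le s$,
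\[
\sum_{i\in A}h_i\le s,\qquad\sum_{i\in A}\|Tz_i\|^2=a^4\tr\big(ZZ^\top(ZZ^\top+a^2I)^{-2}\big)\le sa^2/4 .
\]
At most $2s$ indices have $h_i>1/2$, and at most $s$ have $\|Tz_i\|>a/2$. Hence at most $3s$ indices have $\|T_iP_0\varphi_i\|>a$.

The contraction $T_iP_0$ is independent of $x_i$. Put $m_i=\|T_iP_0\Sigma^{1/2}\|_F$, and condition on the other inputs. If $m_i>4a$, then Lemma~\ref{lem:info} and Chebyshev's inequality give $\|T_iP_0\varphi_i\|\ge m_i-3D^{-1/2}>a$ with probability at least $3/4$. Therefore $\sum_{i\in A}\PP(m_i>4a)\le4s$. So some fixed $i$ has $\PP(m_i>4a)\le4s/(n-s)\le8\beta$.

We always have $\sr(T_iP_0\Pi)\le s$. When $m_i\le4a$, the relation $\Sigma\succeq\lambda\Pi$ gives $\sr(T_iP_0\Pi)\le4a\sqrt{s/\lambda}=4\beta s$. Thus
\[
\E\sr(TP_0\Pi)\le1+8\beta s+4\beta s\le13\beta s .
\]

\emph{Step 3: the hidden features are nearly captured.}
By~\eqref{eq:split}, $\E\tr(QPQ)\le16\beta s$. Moreover,
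\[
\|Q\Phi_B^\top\|_*\le\|Q\Phi_B^\top(K_{BB}+R_{BB})^{-1/2}\|_F\,\|(K_{BB}+R_{BB})^{1/2}\|_F\le\sqrt{2s\tr(QPQ)} .
\]
For $j\in B$, let $Q_j$ project onto the vectors in the range of $Q$ that are orthogonal to all $\varphi_l$ with $l<j$. The vectors $Q_j\varphi_j$ are the Gram--Schmidt residuals of the columns of $Q\Phi_B^\top$. Normalizing the nonzero ones gives a contraction $O$ with $\tr(O^\top Q\Phi_B^\top)=\sum_j\|Q_j\varphi_j\|$. Hence
\begin{equation}\label{eq:near}
\frac1s\sum_{j\in B}\E\|Q_j\varphi_j\|\le\frac1s\,\E\|Q\Phi_B^\top\|_*\le6\sqrt\beta=\frac\tau{16}.
\end{equation}

\emph{Step 4: this costs information.}
The projector $\Pi-Q_j$ has rank at most $2n$. By~\eqref{eq:mass},
\[
\|(\Pi-Q_j)\Sigma^{1/2}\|_F\le\sqrt{m^2-\tau/2}\le m-\tau/4 .
\]
It is determined by $M$ and the earlier examples $S_{<j}$. Put $I_j=I(M,S_{<j};x_j)=I(M;x_j\mid S_{<j})$. The chain rule gives $\sum_jI_j\le I(M;S)$. By~\eqref{eq:mean} and~\eqref{eq:up},
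\[
\E\|Q_j\varphi_j\|\ge\E\|\Pi\varphi_j\|-\E\|(\Pi-Q_j)\varphi_j\|\ge\frac\tau4-D^{-1/2}-\sqrt{2I_j/D}.
\]
Average over $j\in B$, and use concavity, $D^{-1/2}\le\tau/16$ and~\eqref{eq:near}. This gives $\sqrt{2I(M;S)/(sD)}\ge\tau/8$. So $I(M;S)\ge\tau^2\beta nD/128$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
Let $\widehat w_i$ be the mean of the output over the unlearner's seed, or $0$ if the mean does not exist. Since $M$ is a function of $S$, this defines another forget-only unlearner. R\'enyi divergence dominates KL divergence, and any law with mean $u$ has KL divergence at least $\|u-w_{-i}\|^2/(2\sigma^2)$ from $\mathcal N(w_{-i},\sigma^2I)$. So $\|\widehat w_i-w_{-i}\|^2\le2\varepsilon\sigma^2$ with probability at least $1-c/4$.

By Theorem~\ref{thm:lower}, $\|\widehat w_i-w_{-i}\|>c\sqrt{n/p}\,|r_i|$ with probability greater than $c$. Also $|r_i|\ge c/(4\kappa)$ with probability at least $1-c/2$. The three events intersect, which gives the claim.
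\end{proof}

\begin{proof}[Proof of Example~\ref{ex:flat}]
Let $\varphi_i^\perp$ be the component of $\varphi_i$ orthogonal to the other features, and let $t=1-\|\varphi_i^\perp\|^2$. By independence, $\E t\le n\|\Sigma\|$. Equation~\eqref{eq:loo} reads $w-w_{-i}=r_i\varphi_i^\perp/\|\varphi_i^\perp\|^2$. So $\|\overline w_i-w_{-i}\|^2=r_i^2t/(1-t)$. This exceeds $\delta^2r_i^2$ only if $t>\delta^2/2$, and Markov's inequality applies.

For the last claim, take $p$ even, $x\sim\mathcal N(0,I_d/d)$, and
\[
\varphi(x)=\sqrt{2/p}\,\big(\cos\ip{v_j}x,\ \sin\ip{v_j}x\big)_{j\le p/2},\qquad v_j\sim\mathcal N(0,4(\log p)I_d).
\]
With high probability, $\varphi$ is $O(\sqrt{\log p})$-Lipschitz and $\|v_j\pm v_l\|^2\ge2d\log p$ for all $j\ne l$. The off-diagonal entries of $\Sigma$ are then at most $2/p^2$ in absolute value, and the sine--cosine entries vanish. So $\|\Sigma\|\le3/p$ and $\sum_{l>2n}\lambda_l\ge1-6n/p\ge1/2$. The coordinates are linearly independent analytic functions, so $K$ is almost surely invertible.
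\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:task}]
Write $\varphi=\varphi_M$, let $\beta=\tau^{3/2}/128$, and suppose that $I:=I(M;S)<cn^2D/p$. Let $A$ contain the $\lceil n/2\rceil$ indices with the largest $\E|\ip{\Delta_i}{\varphi_i}|$. Let $G$ have rows $\Delta_i$ for $i\in A$.

The diagonal part of $G\Phi_A^\top$ has expected soft rank at least $\tau n/2$. Its off-diagonal part has expected nuclear norm at most $\sqrt c\,n$. So $\E\sr(G\Phi_A^\top)\ge\tau n/4$ for small $c$. Factor $G=FL$ with $F=(I_{|A|}+GG^\top)^{1/2}$. Then $L$ is a contraction and $\|F\|_F^2\le2n$. Lemma~\ref{lem:sr} with $t=4/\sqrt\tau$ gives $\E\sr(L\Phi_A^\top)\ge4\beta n$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\beta^2/p$, and let $\Pi^\perp$ be the complementary projector. By~\eqref{eq:up} and $\sum_iI(M;x_i)\le I$,
\[
\E\sr(L\Pi^\perp\Phi_A^\top)\le\sum_i\E\|\Pi^\perp\varphi_i\|\le\beta n+\sqrt{2nI/D}\le2\beta n .
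\]
Thus $\E\sr(L\Pi\Phi_A^\top)\ge2\beta n$. Since $\|\Phi_A\|_F^2\le n$, Lemma~\ref{lem:sr} with $t=\beta^{-1/2}$ gives $\E\sr(L\Pi)\ge\beta^{3/2}n$. Therefore
\[
\E\|L\Sigma^{1/2}\|_F\ge\frac\beta{\sqrt p}\,\E\|L\Pi\|_F\ge\beta^{5/2}\sqrt{n/p}.
\]

At least $n/3$ indices $j$ lie outside $A$. For these, $\|L\varphi_j\|\le\|G\varphi_j\|$, so the average of $\E\|L\varphi_j\|$ is at most $\sqrt{3cn/p}$. The pair $(L,\varphi)$ is determined by $(M,S_A)$, and independence gives $\sum_{j\notin A}I(M,S_A;x_j)\le I$. Averaging~\eqref{eq:down} over $j\notin A$ yields
\[
\sqrt{3cn/p}\ge\big(\beta^{5/2}-\sqrt c-\sqrt{6c}\big)\sqrt{n/p},
\]
which is false for small $c$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app:upper}

By Hoeffding's inequality and the standard norm bound for random sign matrices, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
|\ip{x_i}{x_j}|\le\mu:=d^{-1/3}\quad(i\ne j),\qquad\Big\|\sum_ix_ix_i^\top\Big\|\le Cn/d .
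\end{equation}
We fix such inputs until Theorem~\ref{thm:upper} is proved. For $x\in\cX$, let $x_{i(x)}$ be a nearest training input and let $r(x)=\|x-x_{i(x)}\|$. For random variables, $\|\cdot\|_{L^q}$ is the usual moment norm. The notation $\widetilde O$ hides powers of $\log d$.

Let $g\sim\mathcal N(0,1)$, let $\mathrm{He}_l$ be the monic Hermite polynomials, and put
\[
c_\ell=\E\psi^{(\ell-1)}(g)=\E[\psi(g)\mathrm{He}_{\ell-1}(g)].
\]
The even and odd parts of $\psi$ are bounded and nonconstant, so neither is a polynomial. We can therefore fix an even $\ell_0$ and an odd $\ell_1$, both sufficiently large in terms of $C_0$, with $c_{\ell_0}c_{\ell_1}\ne0$. Sums over $\ell$ run over these two values, and $\bar\ell$ is the larger. For $s\in\{\pm1\}^n$ define
\[
\vartheta(t)=\tfrac12(t^{\ell_0}+t^{\ell_1}),\qquad P_s(x)=\sum_is_i\vartheta(\ip x{x_i}).
\]

\begin{lemma}\label{lem:bump}
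Let $\zeta=d^{-3}$. For all $x\in\cX$, all $s$, and $\ell\in\{\ell_0,\ell_1\}$,
\begin{align}
\Big|\sum_js_j\ip x{x_j}^\ell-s_{i(x)}\Big|&\le Cr(x)^2+\zeta,\label{eq:b1}\\
|P_s(x)|&\le1-r(x)^2/16+\zeta.\label{eq:b2}
\end{align}
\end{lemma}
\begin{proof}
For a unit vector $e$, sort the numbers $|\ip e{x_j}|$ as $t_1\ge t_2\ge\cdots$. Any $m$ inputs have a Gram matrix of norm at most $1+m\mu$, so $t_m^2\le1/m+\mu$. Splitting at $m=1/(2\mu)$ gives, for large $\ell$,
\begin{equation}\label{eq:tail}
\sum_{m\ge2}t_m^\ell\le\sum_{m\ge2}\Big(\frac3{2m}\Big)^{\ell/2}+n(3\mu)^{\ell/2}\le\frac18 .
\end{equation}
Write $x=x_i+re$ with $i=i(x)$ and $r=r(x)\le2$. Then $\ip x{x_i}=1-r^2/2$, and
\[
\sum_{j\ne i}|\ip x{x_j}|^\ell\le n(2\mu)^\ell+(2r)^\ell\sum_j|\ip e{x_j}|^\ell\le\zeta+2(2r)^\ell .
\]
This proves~\eqref{eq:b1}. If $r<1/4$, it also gives $|P_s(x)|\le1-r^2/2+\zeta+r^2/4$.

If $r\ge1/4$, every $\ip x{x_j}$ lies in $[-1,31/32]$. On this interval $|\vartheta|\le1/2$, because the degrees are large and have opposite parity. Applying~\eqref{eq:tail} with $e=x$ gives $|P_s(x)|\le5/8\le1-r^2/16$.
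\end{proof}

For $\nu:\cX\to\R$, define
\[
m_i(\nu)=\sum_{x:\,i(x)=i}\nu(x),\qquad N_0(\nu)=\sum_x|\nu(x)|r(x)^2,\qquad N(\nu)=\sum_i|m_i(\nu)|+N_0(\nu).
\]
The unit ball of $N$ is the absolutely convex hull of the \emph{atoms} $\mathbf 1_{x_i}$ and $(\mathbf 1_x-\mathbf 1_{x_{i(x)}})/r(x)^2$, where $x$ is not a training input. Such $x$ have $r(x)^2\ge4/d$, so $\|\nu\|_1\le dN(\nu)$.

Set $\delta=d^{-\eta/(4\bar\ell)}$. Write a neuron as $v=\sqrt{1-\delta^2}\,u+\delta z$, with $u,z$ independent standard Gaussian vectors. Define
\[
h_\nu(v)=\sum_x\nu(x)\psi(\ip vx)\,x,\qquad
G_s(z)=\frac12\sum_\ell\sum_is_i\frac{\mathrm{He}_{\ell-1}(\ip z{x_i})}{c_\ell\,\delta^{\ell-1}}\,x_i,
\]
and let $f_{s,\nu}=\ip{G_s(z)}{h_\nu(v)}$.

\begin{lemma}[Small-ball estimate]\label{lem:small}
For each fixed $\epsilon\in(0,1)$ there is $c_*>0$ such that, for large $d$, the conditions $N(\nu)\le1$ and $\ip{P_s}\nu\ge\epsilon$ imply $\PP(|f_{s,\nu}|\ge\epsilon/8)\ge c_*$.
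\end{lemma}
\begin{proof}
\emph{The conditional mean.} Let $q_\ell(t)=c_\ell^{-1}\E\psi^{(\ell-1)}(\sqrt{1-\delta^2}\,t+\delta g)$. Then $\E q_\ell(g)=1$, and $q_\ell$ and each of its derivatives are bounded uniformly in $\delta$. Gaussian integration by parts gives
\[
F(u):=\E_zf_{s,\nu}=\frac12\sum_\ell\sum_x\nu(x)\,q_\ell(\ip ux)\sum_is_i\ip x{x_i}^\ell .
\]
In particular $\E F=\ip{P_s}\nu\ge\epsilon$.

Put $q=(q_{\ell_0}+q_{\ell_1})/2$. By~\eqref{eq:b1}, $F(u)$ differs by at most a constant from $\sum_x\nu(x)s_{i(x)}q(\ip ux)$. Expand each $q(\ip ux)$ to first order around $\ip u{x_{i(x)}}$. The remainder has $L^4$ norm $O(r(x)^2)$, and the component of $x-x_{i(x)}$ along $x_{i(x)}$ has length $r(x)^2/2$. Since $N(\nu)\le1$, we obtain
\[
F=F_0+F_1,\qquad\|F_0\|_{L^4}\le C,\qquad F_1(u)=\sum_iq'(\ip u{x_i})\ip u{\beta_i},
\]
for some vectors $\beta_i\perp x_i$.

\emph{A moment comparison.} We claim that $\|F_1\|_{L^4}\le C\|F_1\|_{L^2}$. Let $q_*$ be the function $q$ at $\delta=0$. If $q_*$ is constant, then $F_1=0$. Otherwise $q_*$ is not a polynomial, and we fix $m$ with $\E q_*^{(m)}(g)\ne0$ and $n\mu^{m-2}=o(1)$. Then $\E q^{(m)}(g)=(1-\delta^2)^{m/2}\E q_*^{(m)}(g)$ is bounded away from zero. We have
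\[
\nabla^mF_1=\sum_i\Big[q^{(m+1)}(\ip u{x_i})\ip u{\beta_i}\,x_i^{\otimes m}+m\,q^{(m)}(\ip u{x_i})\Sym\big(x_i^{\otimes(m-1)}\otimes\beta_i\big)\Big].
\]
After normalization, the tensors shown are orthogonal for equal $i$ and have inner products $O(\mu^{m-2})$ for distinct $i$. Their Gram matrix is thus within $1/2$ of the identity. It follows that $\|\nabla^mF_1\|_F^2\le C\sum_i(\ip u{\beta_i}^2+\|\beta_i\|^2)$. The first term in each bracket has mean zero, because $\beta_i\perp x_i$. Hence
\[
\big\|\,\|\nabla^mF_1\|_F\big\|_{L^4}\le C\Big(\sum_i\|\beta_i\|^2\Big)^{1/2}\le C'\|\E\nabla^mF_1\|_F .
\]
Pisier's Gaussian Poincar\'e inequality~\cite{Pis} gives, for a smooth tensor-valued $Y$ and an absolute constant $C$,
\[
\big\|\,\|Y\|_F\big\|_{L^4}\le\|\E Y\|_F+C\big\|\,\|\nabla Y\|_F\big\|_{L^4}.
\]
Applying it $m$ times yields $\|F_1\|_{L^4}\le C\sum_{j\le m}\|\E\nabla^jF_1\|_F$. The Hermite identity $\|F_1\|_{L^2}^2=\sum_j\|\E\nabla^jF_1\|_F^2/j!$ proves the claim.

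Since $\|F\|_{L^2}\ge\epsilon$, we get $\|F\|_{L^4}\le C+C\|F\|_{L^2}\le(2C/\epsilon)\|F\|_{L^2}$. By the Paley--Zygmund inequality, $|F(u)|\ge\epsilon/2$ with probability bounded below by a positive constant.

\emph{Conditioning on $u$.} Fix such a $u$, and expand $\psi(\ip vx)$ in powers of $\delta\ip zx$ to order $m'$. This writes $f_{s,\nu}$ as a polynomial in $z$ of degree at most $\bar\ell+m'$, plus a remainder of $L^2$ norm at most $Cn\delta^{-\bar\ell}\|\nu\|_1\delta^{m'+1}$. This bound is $o(1)$ for a large constant $m'$. The polynomial then has mean at least $\epsilon/3$ in absolute value. By hypercontractivity and Paley--Zygmund, its absolute value is at least $\epsilon/6$ with constant probability. The remainder exceeds $\epsilon/24$ in absolute value with probability $o(1)$.
\end{proof}

\begin{lemma}\label{lem:key}
Fix $\epsilon\in(0,1)$ and let $k\ge n^{1+\eta}$. With probability $1-o(1)$, for all $s$ and all $\nu$,
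\[
|\ip{P_s}\nu|\le\epsilon N(\nu)+d^C\|\varphi(\nu)\|.
\]
\end{lemma}
\begin{proof}
Generate each $v_j$ from an independent pair $(u_j,z_j)$. Fix $s$. Write $G_j=G_s(z_j)$, and let $f_j(\nu)$ be the value of $f_{s,\nu}$ at neuron $j$.

\emph{The size of the test field.} We have $\E[\mathrm{He}_l(\ip z{x_i})\mathrm{He}_l(\ip z{x_{i'}})]=l!\ip{x_i}{x_{i'}}^l$. For $l=\ell-1$ these entries form a matrix of bounded norm, by~\eqref{eq:good}. So every unit vector $e$ satisfies
\[
\E\ip{G_j}e^2\le C\delta^{-2\bar\ell}\sum_i\ip{x_i}e^2\le\Lambda^2:=C'\delta^{-2\bar\ell}n/d .
\]
These are polynomials of bounded degree. Hypercontractivity therefore gives $\E\max_{i,j}\ip{G_j}{x_i}^2=\widetilde O(\Lambda^2)$ and $\E\max_j\|G_j\|^2=\widetilde O(d\Lambda^2)$.

For independent positive semidefinite $d\times d$ matrices $Y_j$, one has $\E\|\sum Y_j\|\le C\|\sum\E Y_j\|+C(\log d)\E\max\|Y_j\|$; see~\cite{Tr16}. As $k\ge d$, this gives $\E\|\sum_jG_jG_j^\top\|=\widetilde O(k\Lambda^2)$. Let $V$ have rows $v_j$, so that $\E\|V\|^2\le Ck$. Then
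\[
\Theta:=\big(\sqrt k+\|\psi'\|_\infty\|V\|\big)\max_{i,j}|\ip{G_j}{x_i}|+\Big\|\sum_jG_jG_j^\top\Big\|^{1/2}
\]
has mean $\widetilde O(\Lambda\sqrt k)$.

\emph{Rademacher complexity.} For the atom $\mathbf 1_{x_i}$, the vector $(f_j)_j$ has norm at most $\Theta$. For the atom $(\mathbf 1_x-\mathbf 1_{x_i})/r^2$,
\[
r^2f_j=\ip{G_j}{x_i}\big(\psi(\ip{v_j}x)-\psi(\ip{v_j}{x_i})\big)+\ip{G_j}{x-x_i}\psi(\ip{v_j}x),
\]
so the norm is at most $\Theta/r$. At Hamming distance $t$ there are at most $nd^t$ such atoms, and $r^2=4t/d$. For independent random signs $\varsigma_j$, Hoeffding's inequality bounds the conditional probability of $|\sum_j\varsigma_jf_j|>y\Theta\sqrt d$ by $2e^{-2y^2t}$. A union bound over all atoms and integration in $y$ give
\[
\E\sup_{N(\nu)\le1}\Big|\frac1k\sum_j\varsigma_jf_j(\nu)\Big|\le\frac{C\sqrt{d\log d}}k\,\E\Theta=\widetilde O\big(\delta^{-\bar\ell}\sqrt{n/k}\big)=\widetilde O(d^{-\eta/4}).
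\]

\emph{Uniformity.} Let $\chi(t)=\min\{1,8|t|/\epsilon\}$. By symmetrization and contraction, the variable
\[
\sup_{N(\nu)\le1}\Big|\frac1k\sum_j\chi(f_j(\nu))-\E\chi(f_{s,\nu})\Big|
\]
has mean $o(1)$. By bounded differences, it is at most $c_*/2$ except with probability $e^{-\Omega(k)}$. Since $k\ge n^{1+\eta}$, this holds for all $2^n$ choices of $s$ with probability $1-o(1)$. We may also assume $\max_j\|z_j\|\le d$, so that $\|G_s(z_j)\|\le d^C$ for all $s$ and $j$.

Suppose $N(\nu)=1$ and $\ip{P_s}\nu\ge\epsilon$. Lemma~\ref{lem:small} gives
\[
\frac{c_*}2\le\frac8{\epsilon k}\sum_j|f_j(\nu)|\le\frac{8d^C}\epsilon\Big(\frac1k\sum_j\|h_\nu(v_j)\|^2\Big)^{1/2}=\frac{8d^C}\epsilon\|\varphi(\nu)\|.
\]
Also $\ip{P_s}\nu\le2\|\nu\|_1\le2d$. So $\ip{P_s}\nu\le d^{C'}\|\varphi(\nu)\|$ in this case. Homogeneity and the symmetry $s\mapsto-s$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
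Let $\nu=\widehat\nu-\omega$, so that $\|\varphi(\nu)\|\le2\xi$. Put $\mathcal E=\epsilon N(\nu)+2d^C\xi$. On the event of Lemma~\ref{lem:key}, $|\ip{P_s}\nu|\le\mathcal E$ for all $s$. For large $d$, also $\zeta\|\nu\|_1\le\mathcal E$.

First take $s_i=\operatorname{sign}\omega(x_i)$, with either sign at zero. Since $\omega$ is feasible, Lemma~\ref{lem:bump} gives
\[
0\ge\|\widehat\nu\|_1-\|\omega\|_1\ge\sum_is_i\nu(x_i)+\sum_{x:\,r(x)>0}|\nu(x)|\ge\ip{P_s}\nu+\frac{N_0(\nu)}{16}-\zeta\|\nu\|_1 .
\]
Hence $N_0(\nu)\le32\mathcal E$. Next take $s_i=\operatorname{sign}m_i(\nu)$. By~\eqref{eq:b1},
\[
\sum_i|m_i(\nu)|\le\ip{P_s}\nu+CN_0(\nu)+\zeta\|\nu\|_1 .
\]
Together these give $N(\nu)\le C_2\mathcal E$, where $C_2\ge1$ does not depend on $\epsilon$. Choose $\epsilon=1/(2C_2)$. Then $\|\nu\|_1\le dN(\nu)\le4C_2d^{C+1}\xi$.
\end{proof}

\begin{lemma}\label{lem:ntk}
If $kd\ge Cn\log n$, then $\lambda_{\min}(K)\ge c$ with probability $1-o(1)$. Moreover, with probability $1-o(1)$ over the initialization, the map~\eqref{eq:ntk} is $c$-overparameterized and $cd$-concentrated.
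\end{lemma}
\begin{proof}
Take $4n$ inputs satisfying~\eqref{eq:good}. Their feature Gram matrix is an average of $k$ independent positive semidefinite matrices, each of norm at most $Cn/d$. Its mean has entries $\sum_{l\ge1}c_l^2\ip{x_i}{x_{i'}}^l/(l-1)!$. Every term of this series is positive semidefinite, and the term $l=\ell_0$ dominates a constant multiple of $I$. By the matrix Chernoff bound~\cite{Tr12}, the least eigenvalue is at least half that constant, except with probability $4ne^{-\Omega(kd/n)}=o(1)$. The same bound holds for the submatrix $K$. Markov's inequality over the initialization and Lemma~\ref{lem:gram} give overparameterization.

For concentration, assume $\|V\|\le C\sqrt k$ and $\sum_{j,a}v_{ja}^4\le Ckd$, which hold with probability $1-o(1)$. Write $\varphi(x)=\pi(x)\otimes x$, where $\pi_j(x)=k^{-1/2}\psi(\ip{v_j}x)$. Let $x^a$ be $x$ with its $a$th coordinate $x[a]$ flipped. Then
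\[
\pi_j(x)-\pi_j(x^a)=k^{-1/2}\big(2x[a]\,v_{ja}\psi'(\ip{v_j}x)+O(v_{ja}^2/d)\big).
\]
As matrices indexed by $(j,a)$, the first term has operator norm $O(d^{-1/2})$ and the second has Frobenius norm $O(d^{-1/2})$. Also
\[
\varphi(x)-\varphi(x^a)=(\pi(x)-\pi(x^a))\otimes x+2x[a]\,\pi(x^a)\otimes e_a .
\]
The last terms are orthogonal for distinct $a$ and have norm at most $2d^{-1/2}$. So the matrix with columns $\varphi(x)-\varphi(x^a)$ has norm $O(d^{-1/2})$.

Let $Z(x)=\|L\varphi(x)\|=\ip e{L\varphi(x)}$, with $e$ a unit vector. Then $Z(x)-Z(x^a)\le\ip{L^\top e}{\varphi(x)-\varphi(x^a)}$. Hence $\sum_a(Z(x)-Z(x^a))_+^2\le C/d$ for every $x$. Herbst's argument on the hypercube~\cite[Section~5.2]{BLM} turns this into $\E e^{t(Z-\E Z)}\le e^{Ct^2/d}$ for all $t\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
For the first part, $I(M;S)\le kd\lceil C\log d\rceil$, which is at most a small constant times $nd$. Apply Lemma~\ref{lem:ntk}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:renyi}.

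For the second part, $w=\varphi(\omega)$ with coefficient vector $(K+\rho I)^{-1}y$. Replacing $y_i$ by $y_i-r_i$ makes the $i$th coefficient zero. Hence
\[
|\omega(x_i)|=|r_i|\,[(K+\rho I)^{-1}]_{ii}\ge\frac{|r_i|}{K_{ii}+\rho}\ge\frac{|r_i|}2 .
\]
With probability $1-o(1)$, all $|r_i|\ge n^{-2}$, $\lambda_{\min}(K)\ge c$, and the event of Theorem~\ref{thm:upper} holds. Then $\|w\|=O(\sqrt n)$, so clipping has no effect. With $b$ bits per weight, $\|M-w\|\le\xi:=2^{1-b}n\sqrt{kd}$.

The unlearner solves~\eqref{eq:bp} with $\widetilde w=M$. If $b$ is a large multiple of $\log d$, the points with $|\widehat\nu(x)|>n^{-2}/4$ are exactly the training inputs. Multiplying their coefficients by $K+\rho I$ recovers $y$ to within $d^{O(1)}\xi$, where the exponent does not depend on $b$.

The unlearner then drops $U$ and retrains on the recovered data. Every principal submatrix of $K$ has least eigenvalue at least $c$, so the map from retained labels to weights has norm at most $c^{-1/2}$. The error is therefore at most $d^{O(1)}\xi\le d^{-C_1}$ for every $U$. Finally, Gaussians with covariance $\sigma^2I$ whose means are $t$ apart have R\'enyi divergence $\alpha t^2/(2\sigma^2)$ in both directions.
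\end{proof}

\end{document}
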